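\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of consistency for sparse $K$-spatial-median clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that sparse $K$-spatial-median clustering, started from max--min seeds, recovers the informative features and the true partition of a well-separated elliptical mixture. The result is due to Zhao, Zhuang and Feng, who control seeding, feature screening and assignment by separate estimates. We observe that all three steps evaluate the same function, the \emph{total distance of a few points from their mean}. Moving each of $q$ points by at most $a$ changes this function by at most $qa$, and this one-line inequality is the only lemma needed. The argument halves the required minimum feature signal, and it also proves the companion theorem for the spatial-sign covariance metric.
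\end{abstract}

\section{Introduction}

Clustering in high dimensions has to cope with irrelevant variables and, often, with heavy tails. Feature weighting \citep{WT2010} and hard thresholding \citep{Chang2018,RZ2022} adapt $K$-means to the first difficulty. \citet{ZZF2026} address both with the procedure Sparse--SM, which uses spatial medians as centers and discards the coordinates along which the centers hardly differ; see also \citet[Section~7.3.3]{Feng2026}. Their main result, Theorem~3 of their paper, states that Sparse--SM finds the informative coordinates and the true partition at its first iteration and keeps them, with probability tending to one.

The geometry behind results of this kind is familiar. Max--min seeding is the farthest-first traversal of \citet{Gonzalez1985}, and \citet{KP2019} combine it with Lloyd's iteration for disjoint spherical clusters. \citet{AD2014} note that one representative per cluster induces the true partition when every point is closer to all members of its own cluster than to any other point. It is also classical that a spatial median lies in the convex hull of the data \citep{Kuhn1973}.

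The only earlier proof of the theorem that we know is that of \citet[Appendix~A]{ZZF2026}. After confining each cluster to a ball, it treats the steps of the algorithm one at a time. There are pairwise distance bounds for the seeds, a coordinatewise perturbation lemma for the feature scores, restricted distance bounds for the assignment, and an identity linking the full and restricted separations. Projection onto a convex hull locates the medians, and two inductions over the iterations give correctness and termination.

In this paper, we keep their plan of confining observations and centers to balls, and replace the separate distance and score estimates by a single one. The key observation is that \emph{a distance is the score of two points}:
\[
\|\bm x-\bm y\|=\Big\|\bm x-\frac{\bm x+\bm y}{2}\Big\|+\Big\|\bm y-\frac{\bm x+\bm y}{2}\Big\|.
\]
A perturbation bound for scores therefore controls distances too, provided that its constant is sharp. The sharp constant comes from the textbook fact that the mean deviation is at most the standard deviation.

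This gives three things:
\begin{itemize}
\item A self-contained proof of the main theorem with one lemma, which governs seeding, screening and assignment. The medians are located by the monotonicity of a quadratic, without convex hulls or the projection theorem.
\item A wider range of admissible thresholds, so that half of the original minimum feature signal suffices.
\item A proof, from the same lemma, of the consistency of the companion procedure SM--SSCM, which shows that one of its original hypotheses is redundant.
\end{itemize}

Section~\ref{sec:method} recalls the procedures, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in Appendix~\ref{app:proofs}.

\paragraph*{Notation.}
We put $[q]=\{1,\ldots,q\}$ and write $\|\cdot\|$ for the Euclidean norm. The symbol $\preceq$ is the Loewner order, and $\|\bm v\|_{\mathbf A}=(\bm v^\top\mathbf A\bm v)^{1/2}$ for $\mathbf A\succeq0$. For $S\subset[p]$, the vector $\bm v_S$ consists of the coordinates of $\bm v$ in $S$, and $\mathbf P_S$ is the diagonal $0$--$1$ matrix with $\|\bm v\|_{\mathbf P_S}=\|\bm v_S\|$. A bar denotes an arithmetic mean.

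\section{Methodology}\label{sec:method}

Both procedures of \citet{ZZF2026} take observations $\bm X_1,\ldots,\bm X_n\in\R^p$ and a number of clusters $K\ge2$. We describe the versions covered by their theorems.

\subsection{The common iteration}

The initial centers $\bm m_1^{(0)},\ldots,\bm m_K^{(0)}$ are \emph{max--min seeds}. The first is any observation, and each later one is an observation whose distance to the nearest earlier seed is largest. Iteration $t=0,1,\ldots$ assigns every $\bm X_i$ to the nearest center $\bm m_k^{(t)}$, in a distance specified below. This produces clusters $\widehat C_k^{(t)}$, whose spatial medians are the new centers:
\[
\bm m_k^{(t+1)}\in\mathop{\mathrm{arg\,min}}_{\bm m\in\R^p}\sum_{i\in\widehat C_k^{(t)}}\|\bm X_i-\bm m\|.
\]
A fixed deterministic rule breaks ties and chooses among minimizers. The procedure stops when a partition repeats. Its safeguard for empty clusters is never invoked on the events considered below.

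\subsection{SM--SSCM: assignment by spatial-sign covariance}

Let $\bm u(\bm v)=\bm v/\|\bm v\|$, with $\bm u(\bm 0)=\bm 0$, and fix $\lambda>0$. SM--SSCM assigns by the norm $\|\cdot\|_{\mathbf A_t}$, where
\[
\mathbf A_t=\Big\{\frac1n\sum_{i=1}^n\bm u(\bm r_i)\bm u(\bm r_i)^\top+\lambda\mathbf I_p\Big\}^{-1},
\qquad
\bm r_i=\bm X_i-\bm m_k^{(t)}\quad\text{for }i\in\widehat C_k^{(t-1)}.
\]
At $t=0$ the residuals may be formed from any provisional labels.

\subsection{Sparse--SM: assignment after feature exclusion}

For centers $\bm m_1,\ldots,\bm m_K$ and a threshold $\tau$, the scores and the active set are
\[
s_j(\bm m_1,\ldots,\bm m_K)=\sum_{k=1}^K|m_{kj}-\bar m_j|,
\qquad
S(\tau)=\{j:s_j\ge\tau\}.
\]
Sparse--SM computes the active set $S^{(t)}$ of its current centers and assigns by the distance $\|(\bm X_i-\bm m_k^{(t)})_{S^{(t)}}\|$. The medians use all $p$ coordinates.

\section{Theoretical Properties}\label{sec:theory}

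Assumptions and theorems carry the same numbers as in \citet{ZZF2026}; Theorem~\ref{thm:sparse} is the main one. We let $n\to\infty$ with $K$ and the mixing proportions fixed. The dimension, the centers and the threshold may vary with $n$.

\subsection{Common assumptions and the dispersion inequality}

\begin{assumption}[Elliptical mixture]\label{as:model}
The labels $z_i\in[K]$ are i.i.d., and $\pi_{\min}=\min_r\Pr(z_i=r)>0$. Given $z_i=r$,
\[
\bm X_i=\bm\mu_r+\mathbf\Sigma_r^{1/2}(R_i\bm U_i),
\]
where $\mathbf\Sigma_r\succeq0$, $\bm U_i$ is uniform on the unit sphere, and $R_i\ge0$ is independent of $\bm U_i$. The largest eigenvalue among $\mathbf\Sigma_1,\ldots,\mathbf\Sigma_K$ is denoted by $\lambda_{\max}$.
\end{assumption}

\begin{assumption}[Radial tails]\label{as:tail}
For positive constants $\alpha,\kappa$, or positive constants $\nu,C$ and some $h_0\ge0$, one of the following holds:
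\begin{enumerate}
\item[(T$_\alpha$)] $\Pr(R_i>h)\le2\exp\{-(h/\kappa)^\alpha\}$ for all $h\ge0$;
\item[(T$_\nu$)] $\Pr(R_i>h)\le Ch^{-\nu}$ for all $h\ge h_0$.
\end{enumerate}
\end{assumption}

Fix $\varepsilon>0$. Let $b_n$ be the value of $h$ at which the tail bound equals $n^{-1-\varepsilon}$, and define the radius $a_n$ from it:
\[
b_n=\begin{cases}\kappa\{\log(2n^{1+\varepsilon})\}^{1/\alpha}&\text{under (T$_\alpha$)},\\ (Cn^{1+\varepsilon})^{1/\nu}&\text{under (T$_\nu$)},\end{cases}
\qquad a_n=\sqrt{\lambda_{\max}}\,b_n .
\]
Write $B_r=\{\bm x:\|\bm x-\bm\mu_r\|\le a_n\}$ and $C_{r,T}=\{i:z_i=r\}$. Let $\mathcal G_n$ be the event that $\bm X_i\in B_{z_i}$ for all $i$ and no $C_{r,T}$ is empty. Since $\|\bm X_i-\bm\mu_{z_i}\|\le\sqrt{\lambda_{\max}}R_i$, a union bound gives, for all large $n$,
\begin{equation}\label{eq:prob}
\Pr(\mathcal G_n^c)\le\sum_{i=1}^n\Pr(R_i>b_n)+\sum_{r=1}^K\Pr(C_{r,T}=\varnothing)
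\le n^{-\varepsilon}+K(1-\pi_{\min})^n\to0.
\end{equation}
This step is the same as in the original proof. Everything after it is deterministic.

Define the \emph{dispersion} of points $\bm y_1,\ldots,\bm y_q\in\R^p$ by
\[
D_{\mathbf A}(\bm y_1,\ldots,\bm y_q)=\sum_{k=1}^q\|\bm y_k-\bar{\bm y}\|_{\mathbf A}.
\]
Seeding, screening and assignment all evaluate dispersions:
\begin{center}
\begin{tabular}{llcc}
\toprule
Step & Quantity evaluated & $q$ & $\mathbf A$\\
\midrule
Seeding & $\|\bm x-\bm y\|$ & $2$ & $\mathbf I_p$\\
Screening & $s_j(\bm m_1,\ldots,\bm m_K)$ & $K$ & $\mathbf P_{\{j\}}$\\
Assignment & $\|(\bm x-\bm y)_S\|$ & $2$ & $\mathbf P_S$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[Dispersion inequality]\label{lem:disp}
If $0\preceq\mathbf A\preceq\mathbf I_p$ and $\|\bm y_k-\bm w_k\|\le a$ for all $k\in[q]$, then
\[
|D_{\mathbf A}(\bm y_1,\ldots,\bm y_q)-D_{\mathbf A}(\bm w_1,\ldots,\bm w_q)|\le qa.
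\]
\end{lemma}

\subsection{Consistency of SM--SSCM}

The population metric and the separation measured in it are
\[
\mathbf A_\star=\big[\mathbb E\{\bm u(\bm X_1-\bm\mu_{z_1})\bm u(\bm X_1-\bm\mu_{z_1})^\top\}+\lambda\mathbf I_p\big]^{-1},
\qquad
d_{\rm sgn}=\min_{r\ne\ell}\|\bm\mu_r-\bm\mu_\ell\|_{\mathbf A_\star}.
\]

\begin{assumption}[Stable metric and separation]\label{as:sscm}
For some $\eta\in[0,1)$, all metrics used by the procedure satisfy $(1-\eta)\mathbf A_\star\preceq\mathbf A_t\preceq(1+\eta)\mathbf A_\star$ on events $\mathcal M_n$ with $\Pr(\mathcal M_n)\to1$. For all large $n$,
\[
d_{\rm sgn}>\frac{2a_n}{\sqrt\lambda}(1+c),\qquad\text{where }c=\sqrt{\frac{1+\eta}{1-\eta}}.
\]
\end{assumption}

\begin{theorem}[Clustering consistency of SM--SSCM]\label{thm:sscm}
Let Assumptions~\ref{as:model}--\ref{as:sscm} hold and let $n$ be large. On $\mathcal G_n\cap\mathcal M_n$, and hence with probability tending to one, there is a permutation $\sigma$ such that SM--SSCM has $\widehat C_k^{(t)}=C_{\sigma(k),T}$ for all $k\in[K]$ and $t\ge0$. The centers and the metric are constant from $t=1$ on, so the procedure stops at a fixed point.
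\end{theorem}

The original statement also assumes $\min_{r\ne\ell}\|\bm\mu_r-\bm\mu_\ell\|>4a_n$. This follows from the bound on $d_{\rm sgn}$, because $\lambda\mathbf A_\star\preceq\mathbf I_p$ and $c\ge1$.

\subsection{Feature selection and consistency of Sparse--SM}

Let $s_j^\star=s_j(\bm\mu_1,\ldots,\bm\mu_K)$ and $S_0=\{j:s_j^\star>0\}$. Thus $S_0$ consists of the coordinates in which the true centers do not all agree. Put
\[
s_{\min}=\min_{j\in S_0}s_j^\star,
\qquad
d_0=\min_{r\ne\ell}\|(\bm\mu_r-\bm\mu_\ell)_{S_0}\|.
\]

\begin{assumption}[Presence of signal]\label{as:signal}
The set $S_0$ is nonempty.
\end{assumption}

\begin{assumption}[Separation and threshold]\label{as:margin}
For all large $n$,
\begin{equation}\label{eq:window}
d_0>4a_n
\qquad\text{and}\qquad
Ka_n<\tau_n\le s_{\min}-Ka_n.
\end{equation}
\end{assumption}

\citet{ZZF2026} assume $d_0>4a_n$ and $2Ka_n<\tau_n<s_{\min}-2Ka_n$, with the same $a_n$. This implies \eqref{eq:window}, so the next two theorems contain theirs.

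\begin{theorem}[Feature-selection consistency]\label{thm:feature}
Let Assumptions~\ref{as:model}, \ref{as:tail}, \ref{as:signal} and~\ref{as:margin} hold and let $n$ be large. If $\bm m_k\in B_{\sigma(k)}$ for all $k$ and some permutation $\sigma$, then $S(\tau_n)=S_0$. In particular, $\Pr\{S(\tau_n)=S_0\}\to1$ for random centers that meet this condition with probability tending to one.
\end{theorem}

\begin{theorem}[Clustering consistency of Sparse--SM]\label{thm:sparse}
Let Assumptions~\ref{as:model}, \ref{as:tail}, \ref{as:signal} and~\ref{as:margin} hold and let $n$ be large. On $\mathcal G_n$, and hence with probability at least $1-n^{-\varepsilon}-K(1-\pi_{\min})^n$, there is a permutation $\sigma$ such that Sparse--SM at threshold $\tau_n$ satisfies
\[
S^{(t)}=S_0,\qquad
\widehat C_k^{(t)}=C_{\sigma(k),T},\qquad
\bm m_k^{(t+1)}=\bm m_k^{(1)}
\qquad\text{for all }k\in[K],\ t\ge0.
\]
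\end{theorem}

In words, the first screening and the first assignment are exact, as are all later ones, and the procedure stops at a fixed point after its second assignment.

\subsection{Explicit conditions on the threshold}

A threshold satisfying \eqref{eq:window} exists exactly when $s_{\min}>2Ka_n$, and $\tau_n=s_{\min}/2$ is then admissible. The original range is nonempty only when $s_{\min}>4Ka_n$. Moreover, $\mathcal G_n$ does not involve the threshold, so Theorem~\ref{thm:sparse} holds simultaneously for all thresholds in our range.

\begin{remark}[Role of the constant]
Lemma~7 of \citet{ZZF2026} is the scalar case of Lemma~\ref{lem:disp} with $2qa$ in place of $qa$. With that constant, our treatment of distances as dispersions would require $d_0>8a_n$ and would not give the full theorem. The constant $q$ is sharp for even $q$. Indeed, if $K$ is even and $j\notin S_0$, adding $(-1)^ka_n$ to coordinate $j$ of $\bm\mu_k$ gives centers with $s_j=Ka_n$. In that case the lower bound on $\tau_n$ in Theorem~\ref{thm:feature} cannot be relaxed.
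\end{remark}

\section{Conclusion}\label{sec:conclusion}

Sparse--SM chooses its seeds, its features and its labels by evaluating one dispersion function, and one inequality for that function shows that all three choices are correct. As in the original theorem, the separation must exceed a bound on the largest within-cluster deviation. Neither proof covers overlapping clusters or random restarts, or shows that the Gap criterion used in practice selects an admissible threshold.

\appendix
\section{Proofs of the Consistency Results}\label{app:proofs}

We write $a=a_n$ in the proofs of the theorems. Sections~\ref{app:lemma}--\ref{app:sparse}, together with \eqref{eq:prob}, are the whole proof of the main theorem. Theorem~\ref{thm:sscm} is a variation and comes last.

\subsection{Proof of Lemma~\ref{lem:disp}}\label{app:lemma}

\begin{proof}
Put $\bm e_k=\bm y_k-\bm w_k$. By the triangle inequality and $\|\cdot\|_{\mathbf A}\le\|\cdot\|$, the two dispersions differ by at most $\sum_k\|\bm e_k-\bar{\bm e}\|$. By Cauchy--Schwarz,
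\[
\Big(\sum_{k=1}^q\|\bm e_k-\bar{\bm e}\|\Big)^2
\le q\sum_{k=1}^q\|\bm e_k-\bar{\bm e}\|^2
=q\sum_{k=1}^q\|\bm e_k\|^2-q^2\|\bar{\bm e}\|^2
\le q^2a^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feature}}

\begin{proof}
Scores do not depend on the order of the centers, so Lemma~\ref{lem:disp} with $q=K$ gives $|s_j-s_j^\star|\le Ka$. Hence $s_j\le Ka<\tau_n$ for $j\notin S_0$, and $s_j\ge s_{\min}-Ka\ge\tau_n$ for $j\in S_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

\begin{proof}
Work on $\mathcal G_n$. Let $\bm x\in B_r$, $\bm y\in B_\ell$ and $S\supset S_0$. By Lemma~\ref{lem:disp} with $q=2$, the distance $\|(\bm x-\bm y)_S\|$ is within $2a$ of $\|(\bm\mu_r-\bm\mu_\ell)_S\|$, which is $0$ if $r=\ell$ and exceeds $4a$ otherwise. Therefore
\begin{equation}\label{eq:test}
\|(\bm x-\bm y)_S\|\le2a\quad\Longleftrightarrow\quad r=\ell.
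\end{equation}

\emph{Seeds.} While there are fewer than $K$ seeds, some true cluster has supplied none. By \eqref{eq:test} with $S=[p]$, its observations are more than $2a$ from every seed. The farthest observation then has the same property, so by \eqref{eq:test} it comes from a new cluster. We may thus number the true clusters so that $\bm m_k^{(0)}\in B_k$ for all $k$.

\emph{Medians.} Let $\widehat{\bm m}_k$ be the selected spatial median of the true cluster $C_{k,T}$. For a unit vector $\bm v$ and $\bm x\in B_k$, the quadratic
\[
\|\bm\mu_k+h\bm v-\bm x\|^2=h^2-2h\,\bm v^\top(\bm x-\bm\mu_k)+\|\bm x-\bm\mu_k\|^2
\]
is strictly increasing on $h\ge a$, since $\bm v^\top(\bm x-\bm\mu_k)\le a$. A point $\bm\mu_k+h\bm v$ with $h>a$ is therefore farther than $\bm\mu_k+a\bm v$ from every observation of the cluster, and is not a median. Hence $\widehat{\bm m}_k\in B_k$.

\emph{Iteration.} Start an iteration from any centers with $\bm m_k\in B_k$ for all $k$. It selects $S_0$ by Theorem~\ref{thm:feature}, assigns each $\bm X_i$ to center $z_i$ by \eqref{eq:test}, and so returns $(\widehat{\bm m}_1,\ldots,\widehat{\bm m}_K)$. This applies to the seeds and to $(\widehat{\bm m}_1,\ldots,\widehat{\bm m}_K)$ itself, which proves the theorem.
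\end{proof}

\subsection{Proof of Theorem~\ref{thm:sscm}}

\begin{proof}
Work on $\mathcal G_n\cap\mathcal M_n$ and put $\mathbf A=\lambda\mathbf A_\star\preceq\mathbf I_p$. Distinct true centers are more than $2a(1+c)$ apart in $\|\cdot\|_{\mathbf A}$. For $\bm x,\bm y\in B_r$ and $\bm y'\in B_\ell$ with $\ell\ne r$, Lemma~\ref{lem:disp} with $q=2$ therefore gives
\[
\|\bm x-\bm y\|_{\mathbf A}\le\|\bm x-\bm y\|\le2a\le2ac<\|\bm x-\bm y'\|_{\mathbf A}\le\|\bm x-\bm y'\|.
\]
So \eqref{eq:test} holds for $S=[p]$, and the paragraphs on seeds and medians apply unchanged. The bounds on $\mathbf A_t$ in Assumption~\ref{as:sscm} give
\[
\sqrt\lambda\,\|\bm x-\bm y\|_{\mathbf A_t}\le2a\sqrt{1+\eta}=2ac\sqrt{1-\eta}<\sqrt\lambda\,\|\bm x-\bm y'\|_{\mathbf A_t}.
\]
Hence an iteration with $\bm m_k^{(t)}\in B_k$ for all $k$ again finds the true partition and returns $(\widehat{\bm m}_1,\ldots,\widehat{\bm m}_K)$, and as before this covers every $t\ge0$. For $t\ge1$, the metric $\mathbf A_t$ is computed from these centers and the true partition, so it is constant as well.
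\end{proof}

\end{document}
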